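# TRUTHFUL ITERATIVE RELAXATION: MECHANISM DESIGN FOR BOUNDED-DEGREE SPANNING TREES AND MANY BUDGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grandoni, Krysta, Leonardi, and Ventre obtained truthful approximation schemes from approximate Pareto sets and from Lagrangian relaxation, for a constant number of budgets. When the number of budgets grows with the input, the leading tool is iterative relaxation, and its best-known application is the minimum bounded-degree spanning tree problem. We show how to use this tool truthfully when each agent owns one element.

Our main result is a universally truthful mechanism for bounded-degree spanning trees with private edge costs and public degree bounds $B_v$. Its expected cost is at most $1+\varepsilon$ times the optimum, and every degree is always at most $(1+\varepsilon)B_v+O(\varepsilon^{-8})$. It runs in time polynomial in the input size and $1/\varepsilon$.

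We also give a deterministic truthful mechanism with cost ratio $1+1/\gamma$ and degrees at most $\lceil(1+\gamma)(B_v+1)\rceil+1$, for any $\gamma>0$. It extends to matroid bases with sparse cardinality budgets. Both results assume that the standard linear relaxation is feasible and, for payments to be finite, that it stays feasible without any single element.

Finally, for costs in a public range, we give a deterministic truthful $(1+\varepsilon)$-approximation for matroid bases with any number of sparse budgets and *private* lengths. Budgets are exceeded by a factor $1+\varepsilon$ plus an additive term, which is polylogarithmic for fixed $\varepsilon$ and sparsity.

**Key words.** algorithmic mechanism design, monotone algorithms, multi-objective optimization, iterative relaxation, bounded-degree spanning trees, matroids

**AMS subject classifications.** 91B26, 68W25, 90C27, 90C29

## 1. Introduction

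Let $\mathcal M$ be a matroid on a set $E$ of $m\ge2$ elements, given by an independence oracle. Element $e$ has a rational *cost* $c(e)>0$ and rational *lengths* $\ell_1(e),\dots,\ell_k(e)\in[0,1]$, at most $\Delta$ of which are nonzero. We look for a cheapest basis whose $i$th total length is at most a *budget* $B_i$, for every $i$. The number $k$ is part of the input. With $P(\mathcal M)$ denoting the base polytope, the standard relaxation is

$$
\begin{aligned}
\mathrm{LP}=\min\quad&\sum_{e\in E}c(e)\,y_e\\
\text{s.t.}\quad&y\in P(\mathcal M),\\
&\sum_{e\in E}\ell_i(e)\,y_e\le B_i\qquad i=1,\dots,k.
\end{aligned}\tag{$\mathcal P$}
$$

All our cost guarantees are relative to $\mathrm{LP}$, and hence also hold relative to the integral optimum.

The central example is the *minimum bounded-degree spanning tree* problem (BDST). The bases are the spanning trees of a connected loopless graph $G=(V,E)$ on $n$ nodes, and node $v$ may have degree at most an integer $B_v\ge1$. Thus $k=n$ and $\Delta=2$. Feasibility includes the Hamiltonian path problem, so efficient algorithms must be allowed to exceed the bounds unless P = NP.

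We use the agent model of [9]. Each element is owned by a separate selfish agent, who privately knows its cost and may misreport it. Her utility is her payment minus her true cost if she is selected, and zero otherwise. If lengths are private too, she can overstate them but cannot understate them. A mechanism is *truthful* if reporting the truth is a dominant strategy. A randomized mechanism is *universally truthful* if it is truthful for every outcome of its coins.

The mechanisms of [9] need $k=O(1)$. For unbounded $k$, the strongest algorithms solve $(\mathcal P)$ and then round by *iterative relaxation*. The optimum of $(\mathcal P)$ responds well to costs, since lowering $c(f)$ cannot decrease $y_f$. But it can also move the other coordinates, and the rounding may then discard $f$ where it previously kept it. This paper asks whether the guarantees of iterative relaxation can survive the requirement of truthfulness.

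### 1.1. Related Work

Truthfulness in this model reduces to monotonicity of the allocation [5, 17]. Building on this, Grandoni, Krysta, Leonardi, and Ventre [9] gave truthful multi-criteria FPTASs for constantly many budgets, and a universally truthful PTAS for spanning trees with one budget. The running time of their multi-budget schemes is exponential in $k$.

Without incentives, BDST is well understood. Fürer and Raghavachari [7] came within one of the optimal degree in the unweighted case. Könemann and Ravi [15] used Lagrangian node prices to obtain a constant cost ratio and degree $O(B+\log n)$ for a uniform bound $B$. Goemans [8] reached optimal cost with violation two. Singh and Lau [23] find a tree of cost at most $\mathrm{LP}$ with degrees at most $B_v+1$ whenever $(\mathcal P)$ is feasible. Király, Lau, and Singh [14] extended the method to matroids. See [10] for general budgets and [3] for a recent weighted variant.

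If truthfulness *in expectation* suffices, one can write the fractional optimum as a lottery over Singh–Lau trees and use fractional VCG payments, in the manner of Lavi and Swamy [16]. This relies on risk-neutral agents who do not see the coins. Archer et al. [1] also combine monotone linear programs with randomized rounding, obtaining truthfulness in expectation or with high probability. We know of no earlier polynomial-time deterministic or universally truthful mechanism for BDST with a constant cost ratio and degrees $O(B_v)$.

Several of our ingredients have known origins.

- Deleting bidders subject to a feasibility test is the basis of the deferred-acceptance auctions of Milgrom and Segal [19]; see also [4, 6].
- Counting edges at a set of overloaded nodes goes back to [7].
- Counting coordinates on low-dimensional faces of matroid polytopes is used in [10].
- That small agents barely move prices is a classical theme in economics [20].
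- Our random windows use the shifting technique [13], which was applied to weight scales in [12].

### 1.2. Our contributions

Call an instance *monopoly-free* if $(\mathcal P)$ stays feasible when any one variable is forced to zero. We use this assumption only to make payments finite. The other guarantees need only feasibility of $(\mathcal P)$.

**Monotone Iterative Relaxation.** Our main result comes close to the Singh–Lau guarantee. The loss depends neither on the size of the graph nor on the range of the costs (see Sections 3 and 4).

**Theorem 1.1.** *For every $\varepsilon\in(0,1]$ there is a universally truthful mechanism for monopoly-free BDST, with private costs and public degree bounds, that runs in time polynomial in the input size and $1/\varepsilon$. It always returns a spanning tree $T$ with*
$$\deg_T(v)\le(1+\varepsilon)B_v+O(\varepsilon^{-8})\qquad\text{for all }v\in V,$$
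*and $\mathbb E[c(T)]\le(1+\varepsilon)\,\mathrm{LP}$. It uses $O(\log(2/\varepsilon))$ random bits.*

We leave the rounding unchanged and modify the relaxation. Declarations are grouped into levels, and budgets are replaced by slowly growing penalties. The resulting program has a *jump property*: if an element has positive value at one level, it has value one at every better level. So each agent is fractional on at most one level, where her exact declaration is ignored. Consequently every rounding that preserves zeros and ones is monotone.

Used directly, this costs a violation that grows with the number of cost scales. We therefore process the costs in windows of bounded ratio, from the top down. Two further arguments are needed. First, a slightly favored *reserve forest* keeps node prices within a factor $1/\varepsilon$ of the top of the window, whatever the size of the graph. Second, a node with a positive price has all but one of its edges settled at once, so it pays the violation in only one window.

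**Deterministic Mechanisms.** A different argument gives constant factors without randomness (see Section 5).

**Theorem 1.2.** *Let $\gamma>0$ be rational. Consider monopoly-free instances with private costs, public lengths in $\{0,1\}$, and public integer budgets. There is a deterministic truthful polynomial-time mechanism that returns a basis $T$ with $c(T)\le(1+1/\gamma)\,\mathrm{LP}$ and*
$$\ell_i(T)\le\lceil\Delta(1+\gamma)(B_i+1)\rceil+2\Delta\qquad\text{for all }i.$$
*For BDST, the same cost is achieved with degrees at most $\lceil(1+\gamma)(B_v+1)\rceil+1$.*

For example, $\gamma=1$ gives cost at most $2\,\mathrm{LP}$ and degrees at most $2B_v+3$. The mechanism deletes expensive elements as long as a relaxed program stays feasible, and then rounds without looking at costs. The key fact is that *all the surviving elements together* cost at most $(1+1/\gamma)\,\mathrm{LP}$.

**Private Lengths.** The jump property also covers changes of length. This handles agents with private costs and private lengths, as in [9], for any number of budgets (see Section 6).

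**Theorem 1.3.** *Suppose that $\Delta$ and $W$ are public, and that every type consists of a cost in $[1,W]$ and lengths in $[0,1]$, at most $\Delta$ of them nonzero. For every $\varepsilon\in(0,1]$ there is a deterministic mechanism, truthful in costs and lengths, that runs in time polynomial in the input size, $\log W$, and $1/\varepsilon$. Whenever $(\mathcal P)$ is feasible for the declarations, it returns a basis $T$ with $c(T)\le(1+\varepsilon)\,\mathrm{LP}$ and*
$$\ell_i(T)\le(1+\varepsilon)B_i+O\big(\Delta\,\varepsilon^{-2}\log^2(\Delta mW)\big)\qquad\text{for all }i.$$

We do not know whether Theorem 1.1 can be derandomized, or whether the exact Singh–Lau guarantee can be met by a polynomial-time universally truthful mechanism.

## 2. Preliminaries and Notation

We write $r$ for the rank function, $\chi_X$ for the incidence vector of $X$, and $x(X)=\sum_{e\in X}x_e$. The set of edges at node $v$ is $\delta(v)$. For a set $U$ of budget indices, $B(U)=\sum_{i\in U}B_i$. Throughout, $y$ is an optimal solution of $(\mathcal P)$, and
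$$Y(s)=y(\{e:c(e)>s\}),\qquad\text{so that}\qquad\int_0^\infty Y(s)\,ds=\mathrm{LP}.$$
The agent who changes her declaration is $f$, and bars mark quantities after the change. All subroutines are deterministic. Linear programs over $P(\mathcal M)$ are solved by the ellipsoid method [11].

**Definition 2.1.** *An algorithm is* monotone *if a selected element remains selected when its cost and lengths are replaced by values that are no larger, all other declarations being fixed.*

**Lemma 2.2** ([5, 17]). *A monotone algorithm becomes a truthful mechanism if each selected agent is paid her critical value, provided it is finite, and the other agents are paid nothing. The critical value is the supremum of the costs at which she is selected, given her declared lengths and the other declarations.*

We need some standard facts about matroids [22]. A point $x\in P(\mathcal M)$ that minimizes a weight vector $w$ is a convex combination of $w$-minimum bases. For such a point:

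- **(F1)** If $x_f>0$, every circuit through $f$ has another element of weight at least $w_f$.
- **(F2)** Some $w$-minimum basis avoids $f$ if and only if some circuit through $f$ has all weights at most $w_f$.
- **(F3)** If $w\ge0$ and $Z=\{e:w_e=0\}$, then $x(Z)=r(Z)$.

**Lemma 2.3.** *Let $x$ be a vertex of the intersection of a face of $P(\mathcal M)$ with $h$ hyperplanes. Then $x$ has at most $2h$ fractional coordinates and at most $r(E)+h$ nonzero coordinates.*

*Proof.* The point $x$ lies on a face of $P(\mathcal M)$ of dimension at most $h$. The affine hull of this face is spanned by one vertex and at most $h$ edges leaving it. Each such edge exchanges one element of that basis for one new element. □

The next lemma is the form of iterative relaxation that we use. Its proof is the usual counting argument [2, 14].

**Lemma 2.4.** *Let $x\in P(\mathcal M)$ and $g\in\mathbb Q^E$. Let $A$ be a matrix with entries in $[0,1]$ and at most $\Delta$ nonzeros per column. A polynomial-time procedure* `round` *finds a basis $T$ that agrees with the integral coordinates of $x$, has $g(T)\le g\cdot x$, and satisfies $\|A(\chi_T-x)\|_\infty\le2\Delta$.*

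*Proof.* Suppose the current point has $p>0$ fractional coordinates. Call a row *live* if its support contains more than $2\Delta$ of them. There are $h<p/2$ live rows. Fix the integral coordinates and the values of the live rows, and move to a $g$-minimum vertex of the resulting subset of $P(\mathcal M)$. By Lemma 2.3, the new point has at most $2h<p$ fractional coordinates. Repeat until the point is integral. A row keeps its value while it is live, and changes by at most $2\Delta$ in total afterwards. □

**Payments.** In Sections 4 and 5, the cost is at most $\alpha\cdot\mathrm{LP}$ for every outcome of the coins, where $\alpha$ depends only on $\varepsilon$ or $\gamma$. In a monopoly-free instance, $f$ therefore loses if it declares more than $\alpha m\max_{e\ne f}c(e)$. In Section 6, critical values are at most $W$.

The outcome changes only when $c(f)$ crosses a power of $1+\varepsilon$ (Sections 4 and 6) or another declared cost (Section 5). So the critical value of a winner is found with polynomially many reruns, and we need only discuss allocations from now on.

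## 3. Soft Budgets and the Jump Property

### 3.1. The relaxation

Fix $\eta\in(0,1]$ and let $\theta=\eta/130$. A *soft program* consists of:

- a matroid $\mathcal M$ and a vector $g\ge0$;
- a matrix $A$ whose columns $a_e$ have entries in $[0,2]$ and at most $\Delta$ nonzeros;
- an *allowance* $b_i\in\mathbb Q$ and a *step* $\kappa_i\ge1$ for each row $i$;
- a number $\mu>0$ and an integer $N\ge1$.

Define $p_j=\mu((1+\theta)^j-1)$. Let $\Phi_i$ be the convex piecewise linear function that vanishes on $(-\infty,b_i]$, has breakpoints $b_i+j\kappa_i$ for $j=0,\dots,N$, and has slope $p_{j+1}$ immediately to the right of breakpoint $j$. The program is
$$\min\Big\{g\cdot x+\sum_i\Phi_i(z_i)\;:\;x\in P(\mathcal M),\ z=Ax\Big\}.$$

We call $z_i$ the *load* of row $i$. An *equilibrium* is a pair $(x,\lambda)$ such that each *price* $\lambda_i$ is a subgradient of $\Phi_i$ at $z_i$, and $x$ minimizes over $P(\mathcal M)$ the *weights*
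$$w_e=g_e+a_e\cdot\lambda .$$
By linear programming duality, equilibria are exactly the pairs of optimal primal and dual solutions. One can be computed in time polynomial in the encoding size and $N$. Note that $\lambda\ge0$, and that
$$\lambda_i>0\ \Rightarrow\ z_i\ge b_i,\qquad\qquad\lambda_i=0\ \Rightarrow\ z_i\le b_i.\tag{3.1}$$

### 3.2. Analysis

**Lemma 3.1** (Jump Lemma). *Consider two soft programs that differ only in the data of one element $f$, where*
$$g_f\ge2\Delta\mu,\qquad\bar g_f\le\frac{g_f}{1+\eta},\qquad\bar a_f\le\frac{a_f}{1+\eta}.$$
*Let $(x,\lambda)$ and $(\bar x,\bar\lambda)$ be any equilibria of the two programs. If $x_f>0$, then $f$ belongs to every $\bar w$-minimum basis. In particular, $\bar x_f=1$.*

*Proof.* Let $d=\bar\lambda-\lambda$, and let
$$\beta=(g_f-\bar g_f)+(a_f-\bar a_f)\cdot\lambda$$
be the drop in the weight of $f$ at the old prices. The hypotheses give
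$$\beta\ge\eta w_f/2,\qquad w_f\ge2\Delta\mu>0.\tag{3.2}$$

We first bound the movement of the prices. Adding the inequalities $w\cdot(\bar x-x)\ge0$ and $\bar w\cdot(x-\bar x)\ge0$ gives $(\bar w-w)\cdot(\bar x-x)\le0$. Since $\bar w-w=\bar A^{\top}d-\beta\chi_{\{f\}}$, this reads
$$d\cdot\bar A(\bar x-x)\le\beta(\bar x_f-x_f).$$
Moreover $\bar z-z=\bar A(\bar x-x)-(a_f-\bar a_f)x_f$, and $-d\cdot(a_f-\bar a_f)\le\lambda\cdot(a_f-\bar a_f)\le\beta$. Setting $\xi_i=d_i(\bar z_i-z_i)$, we obtain
$$\sum_i\xi_i\le\beta(\bar x_f-x_f)+\beta x_f\le\beta.\tag{3.3}$$
Each $\xi_i$ is nonnegative because $\Phi_i$ is convex.

If $|\bar z_i-z_i|\ge8$, then $|d_i|\le\xi_i/8$. Otherwise the closed interval between $z_i$ and $\bar z_i$ contains at most eight breakpoints, so $\lambda_i+\mu$ and $\bar\lambda_i+\mu$ are within a factor $(1+\theta)^8$ of each other. In both cases
$$|d_i|\le\xi_i/8+8\theta\big(\max\{\lambda_i,\bar\lambda_i\}+\mu\big).\tag{3.4}$$

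Multiply (3.4) by the $i$th entry of $\bar a_f$ and sum over the rows with $d_i>0$. These entries are at most $2$ and sum to at most $2\Delta$. By (3.2) and (3.3), we get $\bar a_f\cdot d\le\beta/4+8\theta(\bar w_f+w_f)$. As $\bar w_f=w_f-\beta+\bar a_f\cdot d$,
$$(1-8\theta)\,\bar w_f\le(1+8\theta)\,w_f-3\beta/4.\tag{3.5}$$
For $e\ne f$, the same calculation with $a_e$ and the rows with $d_i<0$ gives
$$w_e-\bar w_e\le\beta/4+8\theta(w_e+w_f).\tag{3.6}$$

Now suppose that some $\bar w$-minimum basis avoids $f$. By (F2), some circuit through $f$ has all its $\bar w$-weights at most $\bar w_f$. Since $x_f>0$, by (F1) this circuit contains an element $e\ne f$ with $w_e\ge w_f$. Then (3.6) yields
$$\bar w_f\ge\bar w_e\ge(1-16\theta)w_f-\beta/4,$$
and hence $(1-8\theta)\bar w_f\ge(1-24\theta)w_f-\beta/4$. Together with (3.5), this gives $\beta\le64\theta w_f<\eta w_f/2$, contradicting (3.2). □

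## 4. A Universally Truthful Scheme for Bounded-Degree Spanning Trees

In this section we prove Theorem 1.1. We assume that $\varepsilon\le1/4$ and that $1/\varepsilon$ is a power of two, and we rescale $\varepsilon$ at the end.

### 4.1. Algorithm

Set
$$Q=\varepsilon^{-4},\qquad\eta=\frac{\varepsilon}{2Q},\qquad\theta=\frac{\eta}{130}.$$
Then $(1+\eta)^Q\le1+\varepsilon$ and $(1+\varepsilon)^3\le2$.

Each phase of the algorithm treats a *window* of costs $(s,t]$ with $t=(1+\varepsilon)^Qs$, using a soft program with $\Delta=2$ and $\mu=s/4$. We define $N$ by
$$p_N\le t/\varepsilon<p_{N+1}.\tag{4.1}$$
This integer depends only on $\varepsilon$. It satisfies $N\ge12$ and $N=O((\varepsilon Q+\log(1/\varepsilon))/\theta)=O(\varepsilon^{-8})$. For each node, let
$$D_v=(1+\varepsilon)^3\big((1+\varepsilon)B_v+5\big),\qquad\kappa_v=1+\varepsilon D_v/N.$$

The algorithm maintains a set $S$ of *bought* edges, a set $F$ of *undecided* edges, a *reserve forest* $R\subseteq F$, and a set $U$ of *retired* nodes. It is given in Figure 1.

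> `bdst`$(G,B,c,\varepsilon)$
>
> **B1:** Draw $\sigma$ uniformly from $\{0,\dots,Q-1\}$. Call the numbers $(1+\varepsilon)^{\sigma+jQ}$, $j\in\mathbb Z$, *boundaries*. Let $t$ be the smallest boundary with $t\ge\max_ec(e)$.
>
> **B2:** Set $S=U=\emptyset$ and $F=E$. Without reading the costs, round a feasible point of $(\mathcal P)$ to a spanning tree $R$ with degrees at most $B_v+4$.
>
> **B3:** While $F\neq\emptyset$: set $s=t/(1+\varepsilon)^Q$, run `phase`$(s,t)$, and set $t=s$. Then return $S$.
>
> `phase`$(s,t)$
>
> **P1:** The *level* $q_e$ of $e\in F$ is the least integer $q\ge0$ with $c(e)\le s(1+\varepsilon)^q$. Set $g_e=s(1+\varepsilon)^{q_e}$ if $q_e\ge1$, and $g_e=0$ otherwise.
>
> **P2:** Root each component of $R$ at its first node. For $v\notin U$ and $e\in F$, set
> $$a_{ve}=\begin{cases}(1+\eta)^{q_e}&\text{if }e\in R\text{ joins }v\text{ to a child of }v,\\(1+\varepsilon)^2(1+\eta)^{q_e}&\text{if }e\in\delta(v)\setminus R,\\0&\text{otherwise.}\end{cases}$$
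>
> **P3:** Consider the soft program on the graphic matroid of $F$, with one row for each $v\notin U$, allowances $b_v=D_v-\deg_S(v)$, and steps $\kappa_v$. Compute an equilibrium $(x,\lambda)$, choosing $(\chi_R,0)$ if that is one. Let $Z=\{e\in F:w_e=0\}$.
>
> **P4:** Use `round` to obtain from $x$ a maximal forest $T$ of $F$ such that $T\cap Z$ is a maximal forest of $Z$ and $g(T)\le g\cdot x$. Use the incidence vectors of $\delta(v)\cap Z$ and $\delta(v)\cap(F\setminus Z)$, for $v\in V$, as rows.
>
> **P5:** Set $S=S\cup(T\setminus Z)$, $R=T\cap Z$, $F=Z$, and $U=U\cup\{v:\lambda_v>0\}$.

Fig. 1. *Algorithm* `bdst`.

Step P4 is well defined. By (F3), $x(Z)=r(Z)$. Hence $x$ lies in the base polytope of the direct sum of the restriction to $Z$ and the contraction of $Z$, and we apply Lemma 2.4 to that matroid. Each edge occurs in two rows, so each row changes by at most $4$.

Every edge of $F$ at a node $v\notin U$ has $a_{ve}\in[1,(1+\varepsilon)^3]$, except the reserve edge from $v$ to its parent. In particular,
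$$x(\delta(v)\cap F)\le z_v+1.\tag{4.2}$$

### 4.2. Analysis

We will show that the following invariants hold whenever the loop condition in Step B3 is tested.

- **(I1)** Every edge in $F$ costs at most $t$. Every edge outside $F$ costs more than $t$ or has an endpoint in $U$.
- **(I2)** $S\cap F=\emptyset$, $R$ is a maximal forest of $F$, and $S\cup R$ is a spanning tree.
- **(I3)** If $v\notin U$, then $\deg_{S\cup R}(v)\le D_v+9$.
- **(I4)** If $v\in U$, then $\deg_S(v)\ge(1+\varepsilon)B_v+1$ and $\deg_{S\cup F}(v)\le(1+\varepsilon)D_v+N+6$.

They hold after Step B2. The next lemma explains the choice of coefficients in Step P2.

**Lemma 4.1.** *Suppose the invariants hold at the start of a phase. Then $\lambda_v\le t/\varepsilon$ and $z_v\le b_v+N+\varepsilon D_v$ for every $v\notin U$. Moreover, every edge of $R$ has weight at most $2t/\varepsilon$.*

*Proof.* Let $v$ have the largest price, and suppose that $\lambda_v>t/\varepsilon$. A reserve edge is charged to at most one endpoint, so its weight is at most
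$$t+(1+\varepsilon)\lambda_v<(1+\varepsilon)^2\lambda_v.$$
An edge of $F\setminus R$ at $v$ has weight at least $(1+\varepsilon)^2\lambda_v$. It is therefore strictly the heaviest edge on the cycle that it closes with $R$, and by (F1) its $x$-value is zero. So $z_v\le(1+\varepsilon)\deg_R(v)$, and (I3) gives
$$z_v-b_v\le(1+\varepsilon)(D_v+9)-D_v<\varepsilon D_v+12\le N\kappa_v.$$
Thus $z_v$ lies strictly to the left of the last breakpoint, and $\lambda_v\le p_N\le t/\varepsilon$. This is a contradiction.

By (4.1), all prices are now below $p_{N+1}$. Hence no load exceeds its last breakpoint $b_v+N\kappa_v=b_v+N+\varepsilon D_v$. Finally, reserve edges weigh at most $t+(1+\varepsilon)t/\varepsilon\le2t/\varepsilon$. □

**Lemma 4.2.** *Every phase preserves the invariants. Algorithm* `bdst` *runs in time polynomial in the input size and $1/\varepsilon$, and returns a spanning tree with degrees at most $(1+\varepsilon)^5B_v+O(\varepsilon^{-8})$.*

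*Proof.* Use primes for the state after the phase. An edge of $Z$ has $g_e=0$, so it costs at most $s$. An edge of $F\setminus Z$ costs more than $s$ or has an endpoint of positive price. This proves (I1).

The forests $T$ and $R$ are both maximal in $F$, so $S\cup T=S'\cup R'$ is a spanning tree. Together with Step P4, this proves (I2).

If $v\notin U'$, then $z_v\le b_v$ by (3.1). By (4.2) and the rounding bounds for the two rows of $v$,
$$\deg_{S'\cup R'}(v)\le\deg_S(v)+z_v+1+8\le D_v+9.$$
This proves (I3).

For $v\in U$, invariant (I4) persists because $S$ grows and $S\cup F$ shrinks. Let $v\in U'\setminus U$. Every edge with $a_{ve}>0$ has positive weight, and so lies outside $Z$. Since $z_v\ge b_v$,
$$\deg_{S'}(v)\ge\deg_S(v)+\frac{z_v}{(1+\varepsilon)^3}-4\ge\frac{D_v}{(1+\varepsilon)^3}-4=(1+\varepsilon)B_v+1.$$
At most one edge at $v$ remains in $Z$. By (4.2) and Lemma 4.1,
$$\deg_{S'\cup F'}(v)\le\deg_S(v)+(z_v+1+4)+1\le(1+\varepsilon)D_v+N+6.$$
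This proves (I4).

Once $s<\min_ec(e)$, all levels are positive and $Z=\emptyset$. Hence there are polynomially many phases, each taking polynomial time. At the end $F=R=\emptyset$, and (I2)–(I4) give the claim. □

To bound the cost, we first show that the number of bought edges is controlled by the expensive part of $y$.

**Lemma 4.3.** *Whenever the invariants hold, $|S|\le y(E\setminus F)\le2Y(t)/\varepsilon$.*

*Proof.* By (I2), the inequality $y(F)\le r(F)$, and (I1),
$$|S|=n-1-r(F)\le y(E\setminus F)\le Y(t)+B(U).$$
The forest $S$ has at most $|U|$ edges inside $U$. So (I4) gives
$$|S|\ge\sum_{v\in U}\deg_S(v)-|U|\ge(1+\varepsilon)B(U).$$
Hence $B(U)\le Y(t)/\varepsilon$, and the claim follows. □

**Lemma 4.4.** *The output of* `bdst` *has expected cost at most $(1+13\varepsilon)\,\mathrm{LP}$. For every $\sigma$, its cost is $O(\varepsilon^{-2})\,\mathrm{LP}$.*

*Proof.* Consider a phase with window $(s,t]$, and extend $g$ by zero outside $F$. For any spanning tree $T^*$ of $G$, the forest $T^*\cap F$ can be completed to a maximal forest of $F$ by adding at most $|T^*\setminus F|$ reserve edges. Average this over a decomposition of $y$ into spanning trees. Since $x$ minimizes $w$, Lemma 4.1 gives
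$$w\cdot x\le\sum_{e\in F}w_ey_e+\frac{2t}{\varepsilon}\,y(E\setminus F).$$
By (3.1), and because $(1+\varepsilon)^3B_v\le D_v$,
$$w\cdot x\ge g\cdot x+\sum_{v\notin U}\lambda_v\big(D_v-\deg_S(v)\big),\qquad\sum_{e\in F}w_ey_e\le g\cdot y+\sum_{v\notin U}\lambda_vD_v.$$
Combining these inequalities with Lemmas 4.1 and 4.3, we get
$$g\cdot x\le g\cdot y+\frac{2t}{\varepsilon}|S|+\frac{2t}{\varepsilon}\,y(E\setminus F)\le g\cdot y+\frac{8\,tY(t)}{\varepsilon^2}.$$

An edge bought in this phase costs at most $g_e+s$. By Lemma 4.3, applied after the phase, there are at most $2Y(s)/\varepsilon$ such edges. So the phase spends at most
$$(1+\varepsilon)\sum_{e:\,s<c(e)\le t}c(e)y_e+\frac{8\,tY(t)}{\varepsilon^2}+\frac{2\,sY(s)}{\varepsilon}.$$
Summing over the phases, the total cost is at most
$$(1+\varepsilon)\,\mathrm{LP}+\frac{9}{\varepsilon^2}\sum_{\text{boundaries }t}tY(t)=(1+\varepsilon)\,\mathrm{LP}+\frac{9}{\varepsilon^2}\sum_ey_e\sum_{\text{boundaries }t<c(e)}t.$$

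The innermost sum is geometric and is always at most $2c(e)$. This proves the second claim.

Each power of $1+\varepsilon$ is a boundary with probability $1/Q$. The powers below $c(e)$ sum to at most $c(e)(1+\varepsilon)/\varepsilon$. So the innermost sum has expectation at most $\varepsilon^3(1+\varepsilon)c(e)$. The expected cost is therefore at most $(1+\varepsilon)(1+9\varepsilon)\,\mathrm{LP}\le(1+13\varepsilon)\,\mathrm{LP}$. □

**Lemma 4.5.** *For every fixed $\sigma$, algorithm* `bdst` *is monotone.*

*Proof.* First, starting from a higher boundary does not change the output. Indeed, if $s\ge\max_ec(e)$ and the state is the initial one, then $g=0$ and the loads of $R$ are within the allowances. Step P3 then chooses $(\chi_R,0)$, and the state is unchanged.

Let $f$ be selected under $c$, and let $\bar c(f)<c(f)$. Start both executions from a common boundary. A phase reads the costs only through the levels of the edges in $F$. So either the two executions coincide, or they reach a phase in the same state with $f\in F$ and $\bar q_f<q_f$.

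In that phase $g_f>s=2\Delta\mu$. Thus $f\notin Z$, and the original execution buys or discards $f$ now. Since $f$ is selected, we have $f\in T$, and so $x_f>0$. Lowering the level reduces both $g_f$ and $a_f$ by a factor of at least $1+\eta$. By Lemma 3.1, $f$ belongs to every $\bar w$-minimum maximal forest of $F$. In particular $\bar x_f=1$ and $f\in\bar T$.

If $\bar w_f>0$, the modified execution buys $f$ in this phase. If $\bar w_f=0$, then by (F2) no cycle of $\bar Z$ contains $f$. By (I2), the edges bought in the later phases form a maximal forest of $\bar Z$, and every such forest contains $f$. □

Theorem 1.1 now follows from Lemmas 2.2, 4.2, 4.4, and 4.5, after dividing $\varepsilon$ by a constant. The only random choice is $\sigma$.

## 5. Reverse Greedy and Deterministic Mechanisms

We turn to Theorem 1.2. Lengths are now public and lie in $\{0,1\}$, so budget $i$ limits the number of elements taken from $E_i=\{e:\ell_i(e)=1\}$. For a set $U$ of indices, write $E_U=\bigcup_{i\in U}E_i$.

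### 5.1. Algorithm

In this section let
$$D_i=\lceil\Delta(1+\gamma)(B_i+1)\rceil\ \text{ in general},\qquad D_v=\lceil(1+\gamma)(B_v+1)\rceil\ \text{ for BDST}.$$
For $X\subseteq E$, let $P_X$ be the face of $P(\mathcal M)$ on which all coordinates outside $X$ vanish, and define
$$K(X)=\{x\in P_X:\ x(E_i)\le D_i\text{ for all }i\}.$$
This polytope does not depend on the costs, and $y\in K(E)$. The algorithm is given in Figure 2.

> `prune`$(\mathcal M,B,c,\gamma)$
>
> **R1:** Set $X=E$. Scan the elements by nonincreasing cost, breaking ties by index. Delete the scanned element $e$ from $X$ if $K(X\setminus\{e\})\ne\emptyset$. Let $H$ be the final set.
>
> **R2:** Without reading the costs, compute a point of $K(H)$, round it to a basis $T\subseteq H$, and return $T$. In general use `round`. For BDST use the Singh–Lau algorithm on $H$, with bounds $D_v$ and zero costs.

Fig. 2. *Algorithm* `prune`.

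### 5.2. Analysis

The algorithm runs in polynomial time. Its output exceeds each $D_i$ by at most $2\Delta$, and by at most one for BDST. It remains to bound the cost and prove monotonicity.

The bounds $D_i$ have the following property. If $x\in P(\mathcal M)$ and $x(E_i)=D_i$ for all $i\in U$, then
$$x(E_U)\ge B(U)+\gamma\big(B(U)+|U|\big).\tag{5.1}$$
In general, this follows from $x(E_U)\ge\frac1\Delta\sum_{i\in U}D_i$. For BDST, the edges inside $U$ have total $x$-value at most $|U|$, so $x(E_U)\ge\sum_{v\in U}D_v-|U|$.

**Lemma 5.1.** *Let $K(X)\ne\emptyset$, and let $I\subseteq X$ be such that $K(X\setminus\{e\})=\emptyset$ for every $e\in I$. Then $|I|\le(1+1/\gamma)\rho$, where $\rho=y(I)+y(E\setminus X)$.*

*Proof.* Every point of $K(X)$ is positive on all of $I$. Choose a vector $g$, positive on $I$ and zero elsewhere, such that all minimizers of $g$ over $K(X)$ agree on $I$. A generic choice has this property.

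By strict complementarity in linear programming [21], there are a minimizer $x$ and multipliers $\lambda\ge0$ such that:

- $x$ minimizes $w=g+\sum_i\lambda_i\chi_{E_i}$ over $P_X$;
- the set $U=\{i:\lambda_i>0\}$ consists exactly of the indices with $x(E_i)=D_i$.

The elements of $X$ of weight zero form the set $Z=X\setminus(I\cup E_U)$. By (F3), $x(Z)=r(Z)$. Therefore
$$x(E_U)\le r(E)-r(Z)\le y(E\setminus Z)\le\rho+B(U).\tag{5.2}$$
Comparing with (5.1), we obtain $B(U)+|U|\le\rho/\gamma$.

Intersect the face of $w$-minimizers of $P_X$ with the hyperplanes $x'(E_i)=D_i$, $i\in U$. The intersection contains $x$. Let $x'$ be one of its vertices. Then $g\cdot x'=g\cdot x$. The budget constraints outside $U$ are slack at $x$, so $x+\tau(x'-x)\in K(X)$ for small $\tau>0$. By the choice of $g$, the point $x'$ agrees with $x$ on $I$, and is thus positive there.

By Lemma 2.3, $x'$ has at most $r(E)+|U|$ nonzero coordinates. At least $r(Z)$ of them lie in $Z$, because $x'(Z)=r(Z)$. Since $I\cap Z=\emptyset$, inequality (5.2) gives
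$$|I|\le r(E)-r(Z)+|U|\le\rho+B(U)+|U|\le(1+1/\gamma)\rho.\qquad\square$$

**Lemma 5.2.** *The output satisfies $c(T)\le c(H)\le(1+1/\gamma)\,\mathrm{LP}$.*

*Proof.* Fix $s\ge0$. Let $X$ be the current set just after all elements of cost above $s$ have been scanned, and let $I=\{e\in H:c(e)>s\}$. Each element of $I$ could not be deleted from some superset of $X$, so it cannot be deleted from $X$. Also $I\cup(E\setminus X)=\{e:c(e)>s\}$. Lemma 5.1 gives
$$|\{e\in H:c(e)>s\}|\le(1+1/\gamma)\,Y(s).$$
Integrating over $s$ proves the claim. □

**Lemma 5.3.** *Algorithm* `prune` *is monotone.*

*Proof.* Let $f\in T\subseteq H$ lower its cost, so that it is scanned no earlier than before. It was retained in the original execution. Hence the other elements receive the same decisions in both executions, up to the new position of $f$. At that position, the current set is contained in the set from which $f$ originally could not be deleted. So $f$ is retained again, and the remaining decisions also coincide. Thus $\bar H=H$. Step R2 depends only on $H$, so $\bar T=T$. □

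Lemmas 2.2, 5.2, and 5.3 complete the proof of Theorem 1.2.

When costs come from a finite public set, `prune` can be run as a descending clock auction. Offers fall through the possible costs, visiting agents in index order. An offer is frozen once its element can no longer be deleted, and the agents in $H\setminus T$ are rejected at the end. This implementation is therefore weakly group-strategyproof and obviously strategyproof [18, 19].

## 6. Many Budgets with Private Lengths

With a public cost range, a single soft program suffices, and it can accommodate any matroid and private lengths. Assume that $\varepsilon\le1/4$ is rational, and set
$$Q=\lceil\log_{1+\varepsilon}W\rceil+\Delta\big(1+\lceil\log_{1+\varepsilon}m\rceil\big),\qquad\eta=\frac{\varepsilon}{2Q},\qquad\theta=\frac{\eta}{130},\qquad\mu=\frac1{2\Delta}.$$
Let $N$ be the least integer with $p_N>2mW$. Then $N=O(\Delta\varepsilon^{-2}\log^2(\Delta mW))$. None of these parameters depends on the declarations. The algorithm is given in Figure 3.

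> `many`$(\mathcal M,B,c,\ell,\varepsilon)$
>
> **M1:** Round each cost up to $\tilde c(e)=(1+\varepsilon)^q$, with the integer $q\ge0$ minimal. Round each positive length up to $\tilde\ell_i(e)=(1+\varepsilon)^{q-1}/m$, with the integer $q\ge1$ minimal. Zero lengths stay zero and have $q=0$. Let $q_e\le Q$ be the sum of these $k+1$ integers.
>
> **M2:** Set $g_e=(1+\eta)^{q_e}\tilde c(e)$ and $a_{ie}=(1+\eta)^{q_e}\tilde\ell_i(e)$. Compute an equilibrium $(x,\lambda)$ of the soft program with $b_i=(1+\varepsilon)^2B_i+2$ and $\kappa_i=1$.
>
> **M3:** Return the basis $T$ computed by `round` from $x$, $g$, and the matrix $A/2$.

Fig. 3. *Algorithm* `many`.

The entries of $A$ are at most $(1+\varepsilon)^2\le2$, as required, and the running time is polynomial.

**Lemma 6.1.** *If $(\mathcal P)$ is feasible, then $c(T)\le(1+\varepsilon)^2\,\mathrm{LP}$ and $\ell_i(T)\le(1+\varepsilon)^2B_i+N+4\Delta+2$ for all $i$.*

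*Proof.* We have
$$c(e)\le g_e\le(1+\varepsilon)^2c(e),\qquad\ell_i(e)\le a_{ie}\le(1+\varepsilon)^2\ell_i(e)+2/m.$$
So $y$ incurs no penalty, and the soft optimum is at most $(1+\varepsilon)^2\,\mathrm{LP}\le2mW$. In particular $c(T)\le g\cdot x\le(1+\varepsilon)^2\,\mathrm{LP}$. Since $\Phi_i(b_i+N)\ge p_N>2mW$, every load is below $b_i+N$. Rounding adds at most $4\Delta$ to each load. □

**Lemma 6.2.** *Algorithm* `many` *is monotone in costs and lengths.*

*Proof.* Let $f\in T$, so that $x_f>0$, and let $f$ lower some of its declared values. If no rounded value changes, the output is the same. Otherwise no rounded value increases and $\bar q_f\le q_f-1$. Hence $\bar g_f\le g_f/(1+\eta)$ and $\bar a_f\le a_f/(1+\eta)$. Also $g_f\ge1=2\Delta\mu$. Lemma 3.1 gives $\bar x_f=1$, and therefore $f\in\bar T$. □

Rescaling $\varepsilon$ and applying Lemmas 2.2, 6.1, and 6.2 proves Theorem 1.3.
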